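# Gaussian Process Regression with Smooth Isotropic Kernels Can Diverge in Every $L^r$, $r>2$, on Regular Multivariate Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process regression with a universal kernel learns every bounded target in mean square. We use the equivalent kernel to show that for infinitely differentiable isotropic kernels the exponent 2 cannot be raised. In two or more dimensions, for every such kernel with fixed hyperparameters and every regular input density (a Gaussian, for example), some bounded continuous target has an unbounded learning curve for each loss $|\cdot|^r$ with $r>2$. Uniform consistency fails in every dimension for densities of bounded variation that are bounded above and below on a bounded Lipschitz domain. Both results follow from a trade-off: for these inputs, a stable equivalent kernel forces the effective number of parameters to grow polynomially. We also show that no deterministic tuning repairs the equivalent kernel of the squared exponential. In contrast, Matérn kernels of integer Sobolev order are consistent for all finite $r$ on a class of regular densities.

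## 1 Introduction

Suppose we observe $y_i=\eta(x_i)+\text{noise}$ at $n$ inputs drawn independently from a density $p$ on $\mathbb R^D$. A Gaussian process (GP) with covariance function $k$ and assumed noise variance $\sigma^2>0$ predicts

$$\bar f_n(x)=\mathbf k^\top(x)(K+\sigma^2I)^{-1}\mathbf y,\tag{1}$$

where $K_{ij}=k(x_i,x_j)$ and $\mathbf k(x)_i=k(x_i,x)$. This is also kernel ridge regression with ridge $\sigma^2/n$. Averaging over inputs and noise gives the learning curves

$$\bar\epsilon_r(n)=\mathbb E\int|\bar f_n(x)-\eta(x)|^r\,p(x)\,dx .$$

Replacing the sample by its density turns the weights in (1) into Silverman's *equivalent kernel* (EK) [1]. Sollich and Williams [2] found that, for a constant density on $\mathbb R^D$, the EK of the squared exponential (SE) kernel approaches the Fourier transform of a ball. They argued that this happens for all power spectra decaying faster than any power, and that a non-uniform density can often be treated as locally constant.

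This picture has a consequence which they did not draw. By Fefferman's theorem [3], restricting the Fourier transform to a ball is unbounded on $L^r$ when $r\ne2$ and $D\ge2$. Smooth GPs should then be consistent in mean square and in no stronger $L^r$ sense.

We prove this for every universal $C^\infty$ isotropic kernel and every regular density in $D\ge2$, as defined in section 2. The result cannot be read off from [2, 3]. For a probability density the Fourier basis no longer diagonalizes the problem, and the spectrum of a smooth kernel need not even be monotone. We therefore avoid computing the EK. An exact identity shows that a stable EK inherits approximate Euclidean symmetry from $k$. We show that it must then have a soft frequency cutoff, and that a cutoff which stays soft is incompatible with smoothness.

Earlier work gives convergence in strong norms for targets whose regularity is adapted to the kernel [4], and logarithmically slow mean square learning for the SE kernel on rough targets [2, 5]. Hou and Li [6] obtain lower bounds over Hölder classes using a purpose-built kernel. For noise-free interpolation, which we do not treat, Lebesgue constants govern consistency [7]. They are bounded for certain Sobolev kernels at quasi-uniform points [8], and were conjectured in [9] to be unbounded for the SE kernel. Karvonen and Oates [10] argue against analytic kernels on other grounds and mention smooth non-analytic kernels as an alternative. Our obstruction applies to the isotropic ones among these too. The closest classical results concern the divergence of Hermite series [11] and of eigenfunction expansions of elliptic differential operators [12].

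Section 2 states the main results and reduces the trade-off to a proposition about the cutoff. This is proved in section 3 for $D\ge2$ and in section 4 for $D=1$. Section 5 passes to finite samples, and section 6 treats tuned SE kernels and Matérn kernels.

## 2 Gaussian Process Regression and Stability of the EK

Throughout, $k(x,y)$ is continuous and depends only on $|x-y|$, and $\mathcal H$ is its RKHS. We write $d\mu=p\,dx$; the symbols $\|\cdot\|_r$ and $\langle\cdot,\cdot\rangle$ refer to $\mu$. The noise is independent Gaussian with any variance $\sigma_*^2\ge0$.

Let $Tf=\int k(\cdot,y)f(y)\,d\mu(y)$. We call $k$ *universal* if $T$ is injective on $L^2(\mu)$, that is, if $\mathcal H$ is dense there. This holds whenever the power spectrum has full support. We consider two settings.

**(R)** $D\ge2$, $2<r<\infty$, and $p$ is *regular*. This means that $p$ is bounded, weakly differentiable on $\mathbb R^D$ and bounded away from zero on some ball, and that $|x|$ and $|\nabla p|/p$ have finite moments of all orders under $\mu$. Examples are finite Gaussian mixtures and the compactly supported density $\propto\exp(-1/(1-|x|^2))$ on the unit ball.

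**(B)** $D\ge1$, $r=\infty$, and $p$ has bounded variation on $\mathbb R^D$. It lies between two positive constants on the closure $\Omega$ of a bounded Lipschitz domain, and vanishes elsewhere. An example is the uniform density on a cube.

**Theorem 1** *Let $D\ge2$, let $p$ be regular, and let $k$ be isotropic, universal and $C^\infty$. Fix $\sigma^2>0$. For a residual set of targets $\eta\in C_0(\mathbb R^D)$,*

$$\bar\epsilon_2(n)\to0\qquad\text{but}\qquad\limsup_{n\to\infty}\bar\epsilon_r(n)=\infty\quad\text{for every }r>2 .$$

**Theorem 2** *In setting (B), let $k$ be isotropic, universal and $C^\infty$, and fix $\sigma^2>0$. For a residual set of $\eta\in C(\Omega)$, almost surely $\limsup_n\max_\Omega|\bar f_n-\eta|=\infty$.*

A linear change of variables extends both theorems to kernels with a separate fixed lengthscale for each input.

To define the EK, put $t=n/\sigma^2$, and let $\mathcal H_t$ be $\mathcal H$ with squared norm $\|v\|_2^2+t^{-1}\|v\|_{\mathcal H}^2$. The EK $h$ is its reproducing kernel, so that

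$$h(x,y)+t\int k(x,z)h(z,y)\,d\mu(z)=t\,k(x,y).\tag{2}$$

The EK prediction is $A\eta=\int h(\cdot,y)\eta(y)\,d\mu(y)$. On $L^2(\mu)$ we have $A=A_t=tT(1+tT)^{-1}$. Hence $0\le A\le1$ and $t\,\partial_tA=A-A^2$. The effective number of parameters and the stability constant are

$$N(t)=\operatorname{tr}A=\int h(x,x)\,d\mu,\qquad\Lambda_r(t)=\sup_{\|f\|_\infty\le1}\|Af\|_r .$$

**Theorem 3** *In setting (R) or (B), let $k$ be isotropic, universal and $C^2$. If $\Lambda_r(t)\le\Lambda$ for all large $t$, then $N(t)\ge t^\gamma$ for all large $t$, where $\gamma>0$ depends only on $p$, $r$ and $\Lambda$.*

The Bayes error for targets drawn from the prior is at least $N(t)/t$ [13]. Stability therefore rules out learning at a nearly parametric rate.

Let $\nu=(1+|x|)|\nabla p|$, a finite measure, and let $r_0=\min(r,4)$. In both settings, $\Lambda_r(t)\le\Lambda$ implies

$$\|Af\|_{r_0}+\|Af\|_{L^2(\nu)}\le C\|f\|_\infty .\tag{3}$$

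In (R) this follows from Hölder's inequality, and in (B) from the fact that $\nu$ lives on $\Omega$. In sections 2–4, constants never depend on $k$ or $t$.

The first step is to measure how far the EK is from being invariant under rigid motions.

**Proposition 1** *Let $k$ be $C^2$ and let $V=(a+Wx)\cdot\nabla$, with $W$ antisymmetric. Then*

$$(V_x+V_y)h(x,y)=-\int h(x,z)h(z,y)\,(Vp)(dz),\tag{4}$$

*and for $f,g\in C_c^\infty(\mathbb R^D)$,*

$$\langle AVf,g\rangle+\langle Af,Vg\rangle=\int\big(Af\,\overline{Ag}-f\,\overline{Ag}-\bar g\,Af\big)\,d(Vp).\tag{5}$$

Proof: Both $k$ and $h$ are $C^1$, bounded, and have bounded gradients. Let $G=(V_x+V_y)h$. Apply $V_x+V_y$ to (2), use $V_xk(x,z)=-V_zk(x,z)$, and integrate by parts in $z$. Since $V$ is divergence free, this gives

$$G(x,y)+t\int k(x,z)G(z,y)\,d\mu(z)=-t\int k(x,z)h(z,y)\,(Vp)(dz).$$

By (2), the right side of (4) solves the same equation. For fixed $y$ the difference $\Delta$ lies in $L^2(\mu)$ and satisfies $\Delta=-tT\Delta$. It therefore vanishes in $L^2(\mu)$, and hence everywhere.

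The left side of (5) equals $\iint p(x)h(x,y)p(y)\,(V_x+V_y)[\bar g(x)f(y)]\,dx\,dy$. Integrating by parts and using (4) gives (5). □

We probe the cutoff with wave packets. Let $e_\xi(x)=e^{i\xi\cdot x}$. Fix a unit vector $\theta_0$, and write $e_\omega$ for $e_{\omega\theta_0}$ when $\omega$ is a scalar. Given envelopes $\phi_i$ with $\|\phi_i\|_2=1$, put

$$b_i(\omega)=\langle A(\phi_ie_\omega),\phi_ie_\omega\rangle,\qquad d_i(\omega)=\langle(A-A^2)(\phi_ie_\omega),\phi_ie_\omega\rangle .$$

Then $0\le b_i\le1$ and $0\le d_i\le1-b_i$, and $b_i(\omega)\to0$ as $\omega\to\infty$. A perfectly sharp cutoff is a projection, for which $d_i=0$.

**Proposition 2** *Fix setting (R) or (B), and a number $\Lambda$. There are $c,\omega_0>0$ and bounded, compactly supported envelopes $\phi_1,\dots,\phi_I$, with each $\phi_ip$ of bounded variation, for which the following holds. Let $k$ be any isotropic $C^2$ kernel, let $\Lambda_r(t)\le\Lambda$, and let $\omega_1\ge\omega_0$. If every $b_i$ is at least $3/4$ on $[0,\omega_1]$, then*

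$$\sum_i\int_0^\infty\frac{d_i(\omega)}{\omega_1+\omega}\,d\omega\ge c .$$

Proof of Theorem 3: By universality, $A_t\to1$ strongly. So Proposition 2 applies with $\omega_1=\omega_0$ for all $t$ beyond some $t_0$. Since $t\,\partial_tb_i=d_i$,

$$\sum_i\int_0^\infty\frac{b_i(\omega)}{\omega_0+\omega}\,d\omega\ge c\log(t/t_0).$$

If $\psi$ is a normalized eigenfunction of $A$, then $\phi_ip\psi$ has fixed compact support and bounded $L^2(dx)$ norm. Plancherel's theorem along $\theta_0$ gives $\int|\langle\phi_ie_\omega,\psi\rangle|^2d\omega\le C$, and so $\int b_i\,d\omega\le CN(t)$. As $b_i\le1$, the left side above is at most $I\log(1+CN(t)/\omega_0)$. Any $\gamma<c/I$ will do. □

## 3 The EK in Two or More Dimensions

### 3.1 Two facts about multipliers

In this subsection norms refer to Lebesgue measure, and $\mathcal M_b$ is the operator with Fourier multiplier $b$. The first lemma uses Stein's method of random translations [14].

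**Lemma 1** *Let $b$ be the Fourier transform of an integrable function supported in $\{|u|\le R\}$. Suppose that $|b|\le M$, and that $\|\mathcal M_bF\|_{L^{r_0}(Q)}\le M\|F\|_{L^\infty}$ for all unit cubes $Q$. Then for some $s=s(r_0)>2$, the norm of $\mathcal M_b$ on $L^s(\mathbb R^D)$ is at most $C(R,r_0,D)M$.*

Proof: By cutting functions into unit cubes, it suffices to work on a torus of side $2R+2$ with normalized measure. Interpolation between $L^2\to L^2$ and $L^\infty\to L^{r_0}$ bounds $\mathcal M_b$ from $L^4$ to $L^{s_1}$, where $2<s_1<4$.

Let $|F|\le1_E$ and $J=\lceil1/|E|\rceil$. Put $G=\sum_{j\le J}\pm F(\cdot-a_j)$, with independent uniform signs and shifts. Then $\mathbb E\|G\|_{L^4}^4\le J|E|+3(J|E|)^2\le14$. Since $s_1\ge2$,

$$J\|\mathcal M_bF\|_{L^{s_1}}^{s_1}\le\mathbb E\|\mathcal M_bG\|_{L^{s_1}}^{s_1}\le CM^{s_1}.$$

Thus $\mathcal M_b$ has restricted type $(s_1,s_1)$. Marcinkiewicz interpolation gives the claim for $2<s<s_1$. □

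The next lemma extends Fefferman's argument [3] from a jump across a sphere to arbitrary radial oscillation. We use three standard results.

* *Restriction* [15]. The restriction of a continuous $L^s$ multiplier to a subspace is an $L^s$ multiplier of no larger norm.
* *Marcinkiewicz–Zygmund.* A bounded operator on $L^s$ extends to $L^s(\ell^2)$ with the same norm.
* *Besicovitch* [16, ch. X, §1]. There are finite families of congruent rectangles $R_l$ of length 1 in the plane for which $|\bigcup R_l|/\sum|R_l|$ is arbitrarily small, while the rectangles $\tilde R_l$ obtained by sliding each one two units lengthwise are disjoint.

By keeping the most populated arc of sliding directions and rotating, we can require all these directions to lie in any prescribed arc.

**Lemma 2** *Let $D\ge2$ and $2<s<\infty$. Let $b$ be a continuous $L^s$ multiplier of norm at most $M$, with $|b(\omega\theta)-b(\omega\theta')|\le M|\theta-\theta'|$ for all $\omega>0$ and unit vectors $\theta,\theta'$. Then the variance of $b$ along the segment from $\xi$ to $(1+\varepsilon)\xi$ tends to zero with $\varepsilon$, uniformly in $\xi\neq0$ and in $b$.*

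Proof: By restriction, rotation and dilation we may take $D=2$ and $\xi=\theta_0$. Let $b_j$ satisfy the hypotheses, let $\varepsilon_j\to0$, and suppose that $\gamma_j(v)=b_j((1+\varepsilon_jv)\theta_0)$ converges weak\* to $\gamma$. It suffices to show that $\gamma$ is constant and that the convergence holds in $L^2[0,1]$.

*The limit is constant.* Otherwise the convolution kernel of $\mathcal M_\gamma$ has a point $u_0\ne0$ in its support. After rescaling $\varepsilon_j$ we have $|u_0|=2$. Choose a smooth $f_0$ supported in $(-\frac12,\frac12)$, with $|f_0|\le1$, such that $\mathcal M_\gamma f_0$ has $L^2$ norm $2c>0$ on $u_0+(-\frac12,\frac12)$.

Take Besicovitch rectangles with $R_l=\tilde R_l+u_0\theta_l$ and $|\theta_l-\theta_0|\le c/M$. Along a subsequence, $b_j((1+\varepsilon_jv)\theta_l)$ converges weak\* to some $\gamma^l$, and $|\gamma^l-\gamma|\le c$.

The vector $\theta_l+\varepsilon\zeta$ has direction $\theta_l+O(\varepsilon)$, and $(|\theta_l+\varepsilon\zeta|-1)/\varepsilon\to\theta_l\cdot\zeta$ locally in $C^1$. A change of variables therefore shows that $b_j(\theta_l+\varepsilon_j\zeta)\to\gamma^l(\theta_l\cdot\zeta)$ weak\*. For fixed $j$ these multipliers are translates of the single multiplier $b_j(\varepsilon_j\zeta)$. By Marcinkiewicz–Zygmund and weak lower semicontinuity, the limiting operators $\mathcal M^l$ satisfy

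$$\Big\|\Big(\sum|\mathcal M^lf_l|^2\Big)^{1/2}\Big\|_{L^s}\le M\Big\|\Big(\sum|f_l|^2\Big)^{1/2}\Big\|_{L^s}.$$

(This step is Meyer's lemma in [3].) Let $f_l$ vanish off $\tilde R_l$ and have profile $f_0$ along $\theta_l$ on it. Since $\mathcal M^l$ acts separately on each line parallel to $\theta_l$, Hölder's inequality gives

$$c^2\sum|R_l|\le\sum\int_{R_l}|\mathcal M^lf_l|^2\le M^2\Big|\bigcup R_l\Big|^{1-2/s}\Big(\sum|R_l|\Big)^{2/s}.$$

This contradicts the smallness of $|\bigcup R_l|/\sum|R_l|$.

*The convergence is strong.* Take $\chi\in C_c^\infty(\mathbb R)$ equal to 1 on $[0,1]$, and put $F_j(u)=\int\chi(v)(\gamma_j(v)-\gamma)e^{iuv}dv$. By restriction and duality, $F_j$ is bounded in $L^{s'}$, where $s'=s/(s-1)<2$.

We claim that $F_j(u_j)\to0$ for every sequence $u_j$. For bounded $u_j$ this follows from weak convergence. If $|u_j|\to\infty$, split the integral into periods of $e^{iu_jv}$, and let $v_j$ be the left end of the worst period meeting the support of $\chi$. Then

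$$|F_j(u_j)|\le C\Big|\int_0^{2\pi}\gamma_j(v_j+v/|u_j|)\,e^{\pm iv}dv\Big|+O(1/|u_j|).$$

The functions $\gamma_j(v_j+v/|u_j|)$ have the same form as $\gamma_j$, with $b_j$ dilated and $\varepsilon_j$ reduced. Their weak limits are therefore constant, which proves the claim.

Finally $\|F_j\|_{L^2}^2\le\|F_j\|_{L^\infty}^{2-s'}\|F_j\|_{L^{s'}}^{s'}\to0$, and Plancherel's theorem finishes the proof. □

### 3.2 Proof of Proposition 2 for $D\ge2$

Let $P_\xi f=e_{-\xi}A(e_\xi f)$, so that $0\le P_\xi\le1$.

*Step 1: Lemma 2 applies to $b(\xi)=\langle P_\xi\phi,\psi\rangle$ for fixed $\phi,\psi\in C_c^\infty$.* We have $b(\xi)=\int\kappa(u)e^{i\xi\cdot u}du$, where

$$\kappa(u)=\int(\bar\psi p)(x)\,h(x,x+u)\,(\phi p)(x+u)\,dx$$

has fixed compact support. Also

$$\mathcal M_bF(z)=\int\big[\bar\psi\,p\,A\big(\phi F(\cdot-a)\big)\big](z+a)\,da .$$

When $z$ ranges over a unit cube, the relevant $a$ lie in a set of bounded volume. Minkowski's inequality, (3) and the boundedness of $p$ verify the hypotheses of Lemma 1. So $b$ has bounded $L^s$ multiplier norm.

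Now apply (5) with $V=Wx\cdot\nabla$, $f=\phi e_\xi$ and $g=\psi e_\xi$. The left side is

$$(W^\top\xi)\cdot\nabla b(\xi)+\langle P_\xi V\phi,\psi\rangle+\langle P_\xi\phi,V\psi\rangle,$$

and the right side is $O(\|W\|)$ by (3). Thus $b$ is Lipschitz in the angle, uniformly in $|\xi|$.

*Step 2: at high frequency the EK acts by multiplication.* Take any sequence of kernels and values of $t$ with $\Lambda_r\le\Lambda$, and any $|\xi_j|\to\infty$. Write $P_j$ for the corresponding $P_{\xi_j}$, and pass to a weak operator limit $P$.

The functions $b$ of Step 1 have bounded gradients, because differentiating in $\xi$ only multiplies $\phi$ or $\psi$ by a coordinate. By Lemma 2 their oscillation on radial segments of bounded length therefore tends to zero at infinity. With the angular bound, this gives $b(\xi_j+q)-b(\xi_j)\to0$ for each fixed $q$. Hence $e_{-q}Pe_q=P$ for all $q$. An operator commuting with all modulations is a multiplication operator, so $P$ is multiplication by a function $\beta$ with $0\le\beta\le1$.

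For a coordinate derivative $V=\partial$, and $f=\phi e_{\xi_j}$, $g=\psi e_{\xi_j}$, the terms containing $\xi_j$ on the left of (5) cancel. This leaves

$$|\langle P_j\partial\phi,\psi\rangle+\langle P_j\phi,\partial\psi\rangle|\le\int\big(|Af||Ag|+|f||Ag|+|g||Af|\big)\,d\nu .\tag{6}$$

By (3), $|\langle P_j\phi,\partial\psi\rangle|\le C_\phi\sup|\psi|$. So $p\,P_j\phi$ is bounded in $BV(\mathbb R^D)$, and each subsequence has a further subsequence converging almost everywhere. Since $P_j\phi$ is bounded in $L^{r_0}(\mu)$ with $r_0>2$, we conclude that $P_j\phi\to\beta\phi$ strongly in $L^2(\mu)$.

*Step 3: choice of envelopes.* Inside a ball on which $p$ is bounded below, choose $I\ge c\delta^{-D}$ balls $B_i$ of radius $\delta$ whose doubles $2B_i$ are disjoint. Take real $\phi_i\in C_c^\infty(B_i)$ with $\|\phi_i\|_2=1$ and $\phi_i^2\le C\delta^{-D}$. The constants in this step do not depend on $\delta$. Put

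$$a_i=\nu(2B_i)+\sup\Big\{\int|Af|^2d\nu:\ |f|\le1_{2B_i}\Big\}.$$

Applying (3) to $\sum\pm f_i$ and averaging over signs gives $\sum a_i\le C$. So each stable $A$ has a *good* index $i$, meaning one with $a_i\le C\delta^D$.

Suppose that $i$ is good along the sequence of Step 2. In (6) take $\psi\in C_c^\infty(B_i)$ and $1_{B_i}\le\phi\le1_{2B_i}$. In the limit we find that $\beta p$ has variation at most $C\delta^D$ on $B_i$. The same is true of $p$. Let $\beta_0\in[0,1]$ be the ratio of their averages over $B_i$. Poincaré's inequality, applied to both, gives

$$\int_{B_i}|\beta-\beta_0|\,d\mu\le C\delta^{D+1}.$$

The variance of $\beta$ under the probability measure $\phi_i^2d\mu$ is therefore at most $C\delta$. Fix $\delta$ so that this is less than $1/16$.

If $\xi_j=\omega_j\theta_0$, strong convergence shows that $b_i(\omega_j)$ tends to the mean of $\beta$ under this measure, and $d_i(\omega_j)$ to the mean of $\beta-\beta^2$. Since the sequence was arbitrary, there is an $\omega_0$ such that, for every stable $A$ and every good $i$,

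$$d_i(\omega)\ge b_i(\omega)\big(1-b_i(\omega)\big)-\tfrac1{16}\qquad(\omega\ge\omega_0/2).\tag{7}$$

*Step 4: the cutoff is soft.* By Lemma 2, fix $\varepsilon\le1$ so that each $b_i$ has variance at most $1/16$ on every interval $[\omega,(1+\varepsilon)\omega]$. Let $i$ be good. The mean of $b_i$ on this interval is at least $3/4$ at $\omega=\omega_1/2$, and tends to 0 as $\omega\to\infty$. So it equals $1/2$ for some $\omega\ge\omega_1/2$. By (7), the mean of $d_i$ there is at least $\frac14-\frac1{16}-\frac1{16}=\frac18$. This interval contributes at least $\varepsilon/32$ to the integral in Proposition 2. □

## 4 The EK in One Dimension

There are no continuous rotations when $D=1$. We use almost periodicity instead, in the spirit of the quantitative idempotent theorem of Green and Sanders [17]. The main tool is that nearby approximate projections have nearly equal traces.

**Lemma 3** *Let $0\le Y,Y'\le1$ be trace class, with $Y-Y'=Z_1+Z_2$ and $\|Z_1\|\le\frac12$. Then*

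$$|\operatorname{tr}Y-\operatorname{tr}Y'|\le C\big(\operatorname{tr}(Y-Y^2)+\operatorname{tr}(Y'-Y'^2)+\|Z_2\|_{HS}^2\big).$$

Proof: Let $P,P'$ be the spectral projections of $Y,Y'$ for $[\frac12,1]$. Both the trace norm and the squared Hilbert–Schmidt norm of $Y-P$ are at most $2\operatorname{tr}(Y-Y^2)$, and likewise for $Y'$. Write $P-P'=Z_1+Z_3$. On $\operatorname{ran}P\cap\ker P'$ we have $\|Z_3v\|\ge\|v\|/2$. This space has dimension at least $\operatorname{tr}P-\operatorname{tr}P'$, so that difference is at most $4\|Z_3\|_{HS}^2$. The same holds with $P,P'$ exchanged. □

Proof of Proposition 2 for $D=1$: Rescale so that the interval $\Omega$ has length $2\pi$. We use the single envelope $\phi=(2\pi p)^{-1/2}1_\Omega$, and write $b,d$ for the resulting even functions. Suppose that $\int_0^\infty d(\omega)/(\omega_1+\omega)\,d\omega\le\varepsilon$. Then

$$\int_0^\omega d\le2\varepsilon\omega\qquad(\omega\ge\omega_1).\tag{8}$$

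We derive a contradiction when $\varepsilon$ is small and $\omega_0$ is large.

*Step 1: frequency windows.* Let $B$ be the operator on $L^2(\mathbb R)$ with kernel $\sqrt{p(x)}\,h(x,y)\sqrt{p(y)}$. Let $w(u)$ be the total variation on $\mathbb R$ of $x\mapsto B(x,x+u)$; it also bounds the supremum of this function.

By (4), $\iint_{\Omega^2}|(\partial_x+\partial_y)h|\le C\Lambda^2$. The integral of $|h|$ along each side of $\Omega^2$ is at most $C\Lambda$, and $\sqrt p$ has bounded variation. Integrating along diagonals from the sides of the square gives $\int w\le M$, for some $M=M(p,\Lambda)\ge1$. Consequently

$$\Big|\int\bar e_{\xi'}Be_\xi\,dx\Big|\le\frac{CM}{1+|\xi-\xi'|}.\tag{9}$$

Let $\Pi$ project onto the frequencies $[0,\omega]$, where $\omega\ge2$, and put $Y(\zeta)=\Pi e_{-\zeta}Be_\zeta\Pi$. By (9), $\|(1-\Pi)e_{-\zeta}Be_\zeta\Pi\|_{HS}^2\le CM^2\log\omega$. Hence

$$\operatorname{tr}Y(\zeta)=\int_\zeta^{\zeta+\omega}b,\qquad\operatorname{tr}\big(Y(\zeta)-Y(\zeta)^2\big)\le\int_\zeta^{\zeta+\omega}d+CM^2\log\omega .\tag{10}$$

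*Step 2: choice of scales.* Let $\bar b(\omega)$ be the mean of $b$ on $[0,\omega]$, and let $J=\lceil16M\rceil$. For $0\le j\le J$, let $a_j$ be the first of $\omega_1,2\omega_1,4\omega_1,\dots$ at which $\bar b\le\frac12-\frac j{4J}$. These numbers are nondecreasing and at least $2\omega_1$.

Take integers $L_0>\dots>L_J=1$, depending only on $M$, to be specified below. Let $c_j$ be the largest integral of $w$ over a union of $L_j$ intervals of length $1/a_j$. Since $M\ge c_0\ge\dots\ge c_J\ge0$, some $j$ has $c_j-c_{j+1}\le1/16$. Put $L=L_{j+1}$, $\omega=a_j/2$ and $\omega'=a_{j+1}$. Then $\omega'/\omega$ is an integer, and

$$\bar b(\omega)-\bar b(\omega')\ge\frac1{4J}.\tag{11}$$

Split $B=B_1+B_2+B_3$ according to whether $y-x$ lies in $E_1$, $E_2$ or $E_3$, defined as follows.

* $E_1$ is a union of intervals attaining $c_{j+1}$, with centres $u_1,\dots,u_L$.
* $E_2$ is the part outside $E_1$ of the $L_j-L$ cells of largest $w$-mass in a grid of spacing $1/a_j$.
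* $E_3$ is the rest of the line.

Then $\|B_2\|\le\int_{E_2}w\le1/16$. Each grid cell meets $E_3$ in $w$-mass at most $M/(L_j-L)$. Majorizing the frequency window by a Fejér kernel gives

$$\|B_3e_\zeta\Pi\|_{HS}^2\le C\omega\iint_{E_3^2,\ |u-u'|\le1/\omega}w(u)w(u')\,du\,du'\le\frac{CM^2\omega}{L_j-L}.$$

Define a translation-invariant distance through $\varrho(\zeta)=|\zeta|/\omega'+\max_l|e^{i\zeta u_l}-1|$. For $u\in E_1$ we have $|e^{i\zeta u}-1|\le\varrho(\zeta)$. So $\zeta\mapsto e_{-\zeta}B_1e_\zeta$ is $M$-Lipschitz from this distance to the operator norm.

Call $\zeta$ *good* if $\int_\zeta^{\zeta+\omega}d\le\sqrt\varepsilon\,\omega$. Put $\tau(\zeta)=\operatorname{tr}Y(\zeta)/\omega$ and $\alpha=1/(8M)$. By Lemma 3 and (10), good points at distance at most $3\alpha$ satisfy

$$|\tau(\zeta)-\tau(\zeta')|\le\Delta:=C\Big(\sqrt\varepsilon+\frac{M^2\log\omega_0}{\omega_0}+\frac{M^2}{L_j-L}\Big).$$

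*Step 3: chaining.* Cover $[0,\omega']$ by $Q=Q(L,M)$ closed subsets of $\varrho$-diameter at most $\alpha$. One of them has measure at least $\omega'/Q$. Subtracting one of its points shows that $\{|\zeta|\le\omega':\varrho(\zeta)\le\alpha\}$ has at least this measure.

By (8) and Fubini's theorem, the points of $[-\omega',2\omega']$ that are not good have measure at most $8\sqrt\varepsilon\,\omega'$. For small $\varepsilon$, every point of $[0,\omega']$ is therefore within distance $\alpha$ of a good point.

Since $[0,\omega']$ is connected, any two of its points are joined by a chain of at most $Q$ steps of length at most $\alpha$. Move the intermediate points to nearby good points. It follows that $\tau$ varies by at most $Q\Delta$ over the good points of $[0,\omega']$.

By (8), the point 0 is good, and so are all but a fraction $2\sqrt\varepsilon$ of the points $0,\omega,\dots,\omega'-\omega$. The mean of $\tau$ over these points is $\bar b(\omega')$, while $\tau(0)=\bar b(\omega)$. So (11) gives

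$$\frac1{4J}\le Q\Delta+2\sqrt\varepsilon .$$

Choose the $L_j$ by downward recursion so that $CM^2Q(L_{j+1},M)/(L_j-L_{j+1})<1/(8J)$. Taking $\varepsilon$ small and $\omega_0$ large, in terms of $M$ alone, gives the contradiction. □

## 5 From the EK to Learning Curves

We first check that smooth kernels have few effective parameters.

**Lemma 4** *If $k$ is $C^\infty$, then $N(t)\le t^{o(1)}$ in both settings. In (B), also $\max_\Omega h(x,x)\le t^{o(1)}$.*

Proof: The map $x\mapsto k(x,\cdot)\in\mathcal H$ has bounded derivatives of every order. Fix $a>0$. Approximate this map by Taylor polynomials of degree $m-1$ on cubes of side $t^{-a}$ covering $\{|x|\le t^a\}$, and by zero elsewhere. This approximates the inclusion $\mathcal H\to L^2(\mu)$ with rank $O(t^{2aD})$. The squared Hilbert–Schmidt error is $O(t^{-2am}+\mu\{|x|>t^a\})$, which is $O(1/t)$ for large $m$. So all but $O(t^{2aD})$ eigenvalues of $T$ sum to $O(1/t)$, and $N(t)=O(t^{2aD})$.

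In (B), for $x\in\Omega$ and $\delta\le1$, the part of $\Omega$ within $\delta$ of $x$ contains a ball of radius $c\delta$. Taylor expansion and the equivalence of norms on polynomials give

$$|v(x)|\le C_m\big(\delta^{-D/2}\|v\|_2+\delta^m\|v\|_{\mathcal H}\big).$$

Taking $\delta=t^{-1/2m}$ gives $h(x,x)\le C_mt^{D/2m}$. □

The ridge $\sigma^2/n$ is small, so comparing $\bar f_n$ with the EK prediction needs some care where the inputs are sparse.

**Proposition 3** *Let $\eta$ be bounded and $t=n/\sigma^2$.*

*(i) In (B), if $\max_\Omega h(x,x)=o(\sqrt n)$, then $\max_\Omega|\bar f_n-A\eta|\to0$ in probability. Here $k$ and $\sigma$ may depend on $n$.*

*(ii) In (R), if $k$ is $C^\infty$ and $\sup_n\bar\epsilon_r(n)<\infty$, then $\sup_n\|A\eta\|_{r'}<\infty$ for some $r'>2$.*

Proof: Put $g=A\eta$ and $h_x=h(x,\cdot)$. The normal equations for $\bar f_n$ and $g$ give the following identity in $\mathcal H_t$:

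$$\bar f_n-g=\frac1n\sum_i(y_i-\bar f_n(x_i))\,h_{x_i}-\int(\eta-\bar f_n)(x)\,h_x\,d\mu(x).$$

Let $G=\{x:h(x,x)\le\bar h\}$, where $\bar h=o(\sqrt n)$. The right side equals $Z-W(\bar f_n-g)+U$. Here $U$ collects the contributions from outside $G$, and $Z$ and $W$ are the centred empirical means of $1_G(x)(y-g(x))h_x$ and $1_G(x)\,h_x\otimes h_x$. We have

$$\mathbb E\|Z\|_{\mathcal H_t}^2\le\frac{\bar h(\sigma_*^2+\|\eta\|_2^2)}n,\qquad\mathbb E\|W\|_{HS}^2\le\frac{\bar h^2}n\to0 .$$

So with probability tending to one,

$$\|\bar f_n-g\|_{\mathcal H_t}\le2\|Z\|_{\mathcal H_t}+2\|U\|_{\mathcal H_t}.\tag{12}$$

For (i), take $\bar h=\max_\Omega h(x,x)$. Then $U=0$, and $\max_\Omega|\bar f_n-g|=O_P(\bar h/\sqrt n)$.

For (ii), take $\bar h=n^{1/4}$, and note that $\mu(G^c)\le N/\bar h$. Let $\bar f^{-i}$ be the predictor with observation $i$ left out, and $v_i\in[0,k(0,0)]$ its posterior variance at $x_i$. The rank-one update formula reads

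$$y_i-\bar f_n(x_i)=\frac{y_i-\bar f^{-i}(x_i)}{1+v_i/\sigma^2}.\tag{13}$$

The residuals therefore have bounded $r$th moments. Hölder's inequality, applied to both parts of $U$, gives

$$\mathbb E\|U\|_{\mathcal H_t}\le CN^{1/2}(N/\bar h)^{1/2-1/r}.$$

By Lemma 4 and (12), $\|\bar f_n-g\|_{\mathcal H_t}=O_P(n^{-c})$ for some $c>0$. Since $\|v\|_\infty\le C\sqrt t\,\|v\|_{\mathcal H_t}$, we have $\|v\|_{r'}\le Ct^{1/2-1/r'}\|v\|_{\mathcal H_t}$. Thus $\|\bar f_n-g\|_{r'}\to0$ in probability for $r'\in(2,r)$ close to 2. Finally $\|\bar f_n\|_{r'}=O_P(1)$ and $g$ is not random, so $\|g\|_{r'}$ is bounded. □

Proof of Theorems 1 and 2: By Theorem 3 and Lemma 4, $\limsup_{t\to\infty}\Lambda_r(t)=\infty$. We have $\|Af\|_{\mathcal H_t}\le\|f\|_2$, so $\partial_tA=t^{-1}A(1-A)$ has norm $O(t^{-1/2})$ from $L^2$ to $L^\infty$. Hence $\Lambda_r$ is also unbounded along $t=n/\sigma^2$.

Restricting to real functions in $C_0$ changes $\Lambda_r$ by at most a factor 2, by bounded almost everywhere approximation. The Banach–Steinhaus theorem now gives a residual set of $\eta$ with $\sup_n\|A\eta\|_r=\infty$.

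In (B), Proposition 3(i) shows that $\max_\Omega|\bar f_n|\to\infty$ in probability along a subsequence, and so almost surely along a further one. This proves Theorem 2. In (R), intersect the residual sets over rational $r>2$. For $\eta$ in the intersection, Proposition 3(ii) shows that no $\bar\epsilon_r$ with $r>2$ is bounded.

It remains to verify the familiar fact that $\bar\epsilon_2(n)\to0$, which holds for every universal $k$ and bounded $\eta$. For noise-free outputs, the leave-one-out argument of [18] applies: by (13) and the minimizing property of $\bar f_n$,

$$\bar\epsilon_2(n-1)\le\big(1+k(0,0)/\sigma^2\big)^2\inf_{v\in\mathcal H}\big(\|\eta-v\|_2^2+t^{-1}\|v\|_{\mathcal H}^2\big)\to0 .$$

Noise adds at most $\sigma_*^2/\sigma^2$ times the mean posterior variance. That variance is bounded, and local averaging shows that it tends to zero at each point of the support of $\mu$. □

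## 6 Changing the Kernel

### 6.1 Tuning the squared exponential

One might hope to restore consistency by letting the hyperparameters depend on $n$. The amplitude and noise level enter the EK only through $t$.

**Theorem 4** *In setting (R) or (B), let $A_n$ be the EK operators of the kernels $\exp(-|x-y|^2/2\ell_n^2)$, for arbitrary deterministic sequences $\ell_n,t_n>0$. Then there is an $\eta\in C_0(\mathbb R^D)$ for which $A_n\eta$ does not converge to $\eta$ in $L^r(\mu)$.*

In (B), Proposition 3(i) extends this to $\bar f_n$ whenever $\max_\Omega h(x,x)=o(\sqrt n)$.

Proof: Otherwise the stability constants are bounded, and $A_n\to1$ strongly on $L^2(\mu)$. Let $\phi$ be one of the envelopes of Proposition 2, and put $f=\phi e_\omega$ and $g=Af=tT(f-g)$. Write $\partial$ for the derivative along $\theta_0$, and $X$ for multiplication by $\theta_0\cdot x$.

For the SE kernel, $\ell^2\partial T=TX-XT$. Since $(1-A)tT=A$, it follows that

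$$\ell^2(1-A)\,\partial g=AXf-XAf .$$

Pair this with $f$, and use $b'(\omega)=i\langle AXf-XAf,f\rangle$. We obtain

$$b'(\omega)=-\ell^2\omega\,d(\omega)+i\ell^2\langle\partial g-i\omega g,\ f-g\rangle .$$

By (4) and an integration by parts, $\partial g-i\omega g=\int h(\cdot,z)\,\lambda(dz)$, where $\lambda=e_\omega\partial(\phi p)-g\,\partial p$. The last inner product is therefore $\int\overline{A(f-g)}\,d\lambda$.

This integral is bounded uniformly in $n$ and $\omega$. In (B), the integrand and the mass of $\lambda$ are bounded. In (R), both the integrand and $d\lambda/d\mu$ are bounded in $L^2(\mu)$, the latter by Hölder's inequality. Thus

$$-b'(\omega)=\ell^2\big(\omega\,d(\omega)+O(1)\big).\tag{14}$$

Fix $a\ge\omega_0$ and put $\omega_1=a\max(1,1/\ell_n)$. We claim that $b\to1$ uniformly on $[0,\omega_1]$. Along subsequences with $\ell_n$ bounded below, this follows from strong convergence. If $\ell_n\to0$, then (14), $d\le1-b$ and Gronwall's inequality give

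$$1-b(\omega)\le\big(1-b(0)+Ca\ell_n\big)e^{a^2/2}\to0\qquad(0\le\omega\le\omega_1).$$

So Proposition 2 applies, and the range $[0,\omega_1]$ contributes $o(1)$ to its integral. On the remaining range, (14) gives

$$\int_{\omega_1}^\infty\frac{d(\omega)}\omega\,d\omega\le\frac1{\ell_n^2\omega_1^2}+\frac C{\omega_1}\le\frac1{a^2}+\frac Ca .$$

For large $a$ this contradicts Proposition 2. □

### 6.2 Matérn kernels

Theorem 1 fails without the smoothness hypothesis. The next result applies, for example, to the regular density $p\propto\exp(-(1+|x|^2)^{1/4})$.

**Proposition 4** *Let $k$ be a Matérn kernel with power spectrum $\propto(1+\ell^2|\xi|^2)^{-m}$, where $m>D/2$ is an integer, and fix $\sigma^2>0$. Let $\log p$ be Lipschitz, with $\nabla\log p\to0$ at infinity. Then $\bar\epsilon_r(n)\to0$ for every bounded $\eta$ and every $2\le r<\infty$.*

Proof: Since $\bar\epsilon_2\to0$, it suffices to bound each moment of $\bar f_n(x_0)$ uniformly in $n$ and $x_0$. We use a weighted energy estimate of Agmon type. The norm has the form $\|f\|_{\mathcal H}^2=\sum_{|\alpha|\le m}c_\alpha\int|\partial^\alpha f|^2dx$, with $c_\alpha>0$.

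For $0<\rho\le1$ and $0<\theta\le\frac12$, put

$$s=(\rho^2+\theta^2|x-x_0|^2)^{1/2},\qquad\hat s=\min(s,1),\qquad w=(\rho/s)^De^{-s}.$$

Then $|\partial^\alpha(w^2)|\le C\theta\,\hat s^{-|\alpha|}w^2$ for $1\le|\alpha|\le m$. Define

$$\mathcal E=\sum_\alpha c_\alpha\int w^2|\partial^\alpha f|^2+\sigma^{-2}\sum_iw(x_i)^2f(x_i)^2,\qquad\mathcal F=\sum_{j\le m}\int w^2\hat s^{2j-2m}|\nabla^jf|^2 .$$

In the unit ball, fix finitely many disjoint balls of a small radius $c_0$, centred at points that determine polynomials of degree less than $m$. For any choice of one point $z_l$ from each, Poincaré's and Sobolev's inequalities give $\|f\|_{H^m}^2\le C(\int|\nabla^mf|^2+\sum f(z_l)^2)$ on the unit ball.

Call $\rho$ *admissible* if, whenever $s(x)<1$, each ball of radius $c_0s(x)$ inside $B(x,s(x))$ contains at least $s(x)^{D-2m}$ inputs. The value $\rho=1$ is always admissible. For admissible $\rho$ and $s(x)<1$, rescale the preceding inequality to $B(x,s(x))$, choosing in each small ball the input where $f^2$ is least. Where $s(x)\ge1$ no inputs are needed. Both $s$ and $w$ vary by bounded factors on $B(x,\hat s(x))$. Summing over a cover by such balls with bounded overlap gives $\mathcal F\le C\mathcal E$, with $C$ independent of $\rho$ and $\theta$.

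Now take $f=\bar f_n$ and test its normal equations against $w^2f$. Leibniz's rule gives

$$\mathcal E-C\theta\mathcal F\le\sigma^{-2}\sum_iw(x_i)^2y_if(x_i).$$

Fix $\theta$ small. Then $\mathcal E\le CZ_\rho$, where $Z_\rho=\sum w(x_i)^2y_i^2$. Sobolev's inequality on $B(x_0,\rho)$ yields

$$\bar f_n(x_0)^2\le C\rho^{2m-D}Z_\rho .\tag{15}$$

Put $\lambda=np(x_0)$. The hypothesis on $p$ gives $p(x)\le Ce^{\theta|x-x_0|}p(x_0)$, so $n\int w^2d\mu\le C\lambda\rho^D$. By Rosenthal's inequality, $(\mathbb EZ_\rho^q)^{1/q}\le C_q(1+\lambda\rho^D)$.

Let $C_1$ be a large constant. If $\lambda\le C_1$, use (15) with $\rho=1$. Otherwise take $\rho=(C_1/\lambda)^{1/2m}$, for which the right side of (15) has bounded moments.

To ensure that this $\rho$ is admissible, it suffices to count inputs in a bounded number of fixed balls at each scale $2^j\rho<1$. Each has expected count at least $c\lambda(2^j\rho)^D$, which is at least twice the required count when $C_1$ is large. By Chernoff's bound, admissibility fails with probability at most $C\exp(-c\lambda^{1-D/2m})$. On that event use (15) with $\rho=1$. The moments of $Z_1$ grow only polynomially in $\lambda$, so Cauchy–Schwarz bounds this contribution too. □

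## 7 Summary and Conclusion

We have shown that the ringing of the equivalent kernel seen in [2] reflects a limitation of all universal, infinitely differentiable isotropic kernels. For each regular input density in two or more dimensions, the exponent 2 is the largest for which GP regression with fixed hyperparameters learns every bounded continuous target. For the bounded domains and densities of setting (B), uniform consistency fails in every dimension. The reason is that a stable EK must have a soft cutoff, and a cutoff that stays soft admits polynomially many parameters.

Our targets come from Baire's theorem, and we obtain divergence along a subsequence without a rate. It would be useful to know how much regularity of the target restores convergence. The results also leave open hyperparameters chosen from the data, and stationary kernels in $D\ge2$ that no linear change of variables makes isotropic.

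## Bibliography

[1] B. W. Silverman. *Annals of Statistics*, 12:898–916, 1984.

[2] P. Sollich and C. K. I. Williams. Understanding Gaussian process regression using the equivalent kernel. In *Deterministic and Statistical Methods in Machine Learning*. Springer, 2005.

[3] C. Fefferman. *Annals of Mathematics*, 94:330–336, 1971.

[4] S. Fischer and I. Steinwart. *Journal of Machine Learning Research*, 21(205):1–38, 2020.

[5] A. van der Vaart and H. van Zanten. *Journal of Machine Learning Research*, 12:2095–2119, 2011.

[6] Y. Hou and Y. Li. arXiv:2607.26065, 2026.

[7] E. Vazquez and J. Bect. arXiv:0912.1479, 2009.

[8] T. Hangelbroek, F. J. Narcowich and J. D. Ward. arXiv:0909.0033, 2009.

[9] T. Ehring, M.-P. Vogel and B. Haasdonk. arXiv:2512.07262, 2025.

[10] T. Karvonen and C. J. Oates. arXiv:2608.26974, 2026.

[11] H. Pollard. *Transactions of the American Mathematical Society*, 63:355–367, 1948.

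[12] C. E. Kenig, R. J. Stanton and P. A. Tomas. *Journal of Functional Analysis*, 46:28–44, 1982.

[13] M. Opper and F. Vivarelli. In *NIPS 11*, pages 302–308, 1999.

[14] E. M. Stein. *Annals of Mathematics*, 74:140–170, 1961.

[15] K. de Leeuw. *Annals of Mathematics*, 81:364–379, 1965.

[16] E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

[17] B. Green and T. Sanders. *Annals of Mathematics*, 168:1025–1054, 2008.

[18] T. Zhang. *Neural Computation*, 15:1397–1437, 2003.
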